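# SYMMETRY SUFFICES: A SHORT PROOF THAT CAPACITY DEGREES ADD EXPRESSIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hyperedge predictor CapacityDegree scores a candidate set using matchings between its members and observed hyperedges. Its main expressivity theorem states that the degree branch separates two inputs on which all other features agree. We give a shorter, self-contained proof. We attach two nodes and eight hyperedges to a clique, then exchange the two nodes. One assignment of representatives shows that the exchange preserves all three recursive support levels, so no level needs to be evaluated at any other node. The argument works in every hypergraph containing a nine-node clique. It recovers the original statement with all its constants, including 28 nodes and 171 hyperedges, and also gives an example with 11 nodes and 44 hyperedges.

## 1 INTRODUCTION

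A hyperedge predictor assigns a score to a set of nodes on the basis of observed group interactions. CapacityDegree (Anonymous, 2026) asks how many of those interactions the candidate's members can represent, with each member used once. Its profile branch records this number and the effect of deleting one member. Its degree branch records the effect of deleting two. Theorem 5 of that paper shows that the degree branch strictly enlarges the model's function class.

Finding two matching problems that differ only under pair deletions is the easy part. The work lies in placing them in hypergraphs whose remaining features agree, since these features include three recursively defined levels at every node. The original proof, the only earlier one we know, uses four kinds of nodes: roots, peers, markers, and anchors. It determines two of the levels at each kind and treats the third by a separate fixed-point argument. It also compares pair statistics block by block and evaluates the profiles.

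Our contribution is to remove most of this verification, through two changes. First, we treat the second hypergraph as a relabeling of the first by one transposition. A vector of levels is then preserved as soon as its two exchanged entries agree. Both entries attain their degree bound, so one list of six representatives settles all three levels. Second, we choose matching problems that share two of their four sets, and place the shared sets in hyperedges containing both roots. This eliminates the markers and leaves a construction that fits on one line.

## 2 RELATED WORK

**Matching responses.** The model and both separation statements below are due to Anonymous (2026). Several ideas in our main proof come from their Appendix A.8:

- exchanging two families between two roots, so that the peers see the same support;
- making the root ineligible at the peers, and using binary edges to make the peer ranks additive;
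- the family $(123,123,456,456)$, the use of Hall's condition, and the final choice of weights.

Their two hypergraphs are also related by a transposition, although their proof compares the features directly. We use none of their results as a lemma.

**Equal pairwise projections.** Distinct hypergraphs can have the same co-occurrence matrix; LaRock & Lambiotte (2025) give an algorithm that enumerates them. Liu & Schaposnik (2026, Proposition IV.2) use such a pair, related by a transposition of nodes, to separate contagion probabilities. In design theory, an exchange of blocks that preserves node and pair counts is called a trade. The exchange in our main proof replaces four blocks, the smallest possible number for such a trade (see Ghorbani et al., 2020).

**Fixed points and representatives.** Our lower bounds on levels use the comparison principle for monotone maps (Tarski, 1955), whose finite case is proved in Section 3.1. The only theorem we quote without proof is that of Hall (1935): a finite family of sets has distinct representatives if and only if, for every $j$, any $j$ of its sets together contain at least $j$ elements.

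## 3 CAPACITYDEGREE

We recall the definitions of Anonymous (2026), with the lag equal to one as in their model. A hypergraph $H=(V,\mathcal E)$ is finite, and its hyperedges have at least two members. It is *simple* if no hyperedge is repeated. Write $d$ for its degree vector and $M$ for its node–hyperedge incidence matrix.

### 3.1 Support levels

Let $b\in\{1,2,\infty\}$ and $x\in\mathbb Z_{\ge0}^V$. Define $F_b(x)_v$ as the largest $k\ge0$ for which $k$ distinct hyperedges $e\ni v$ can receive representatives $u\in e\setminus\{v\}$ with $x_u\ge k-1$, no node being used more than $b$ times.

The map $F_b$ is monotone and bounded above by $d$. Its iterates from $d$ therefore decrease to a fixed point $R^{(b)}$. The *count level* is $C=R^{(\infty)}$, and the *unit-capacity level* is $R=R^{(1)}$. We have

$$x\le F_b(x)\quad\Longrightarrow\quad x\le R^{(b)}\le d. \tag{1}$$

Indeed, such an $x$ satisfies $x\le d$, and $x\le y$ implies $x\le F_b(x)\le F_b(y)$. So $x$ lies below every iterate.

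### 3.2 Node features and relations

The feature matrix $X$ consists of standardized transforms of $d$, $C$, $R^{(1)}$, and $R^{(2)}$, and is determined by these four vectors. The encoder propagates it with

$$P_{\rm local}=D_V^{-1}MD_E^{-1}M^\top,\qquad D_V=\operatorname{diag}(d),\quad D_E=\operatorname{diag}(|e|),$$

taking zero rows at isolated nodes. The relation matrix $P_0$ is obtained from $P_{\rm local}$ by zeroing the diagonal and normalizing the nonzero rows.

### 3.3 Candidate responses and profiles

Fix a candidate $S\subseteq V$ and a root $v\in S$. Put $T_v=S\setminus\{v\}$ and $D_v=\max(1,R_v)$. A member $u\in T_v$ is *eligible* at $v$ if $R_u\ge R_v-1$. The *query* at $v$ is the bipartite graph joining each eligible $u$ to the hyperedges containing both $u$ and $v$.

For $U\subseteq T_v$, let $\nu_v(U)$ be the largest size of a matching from $U$ in this graph, and let $N_v(U)$ be the neighborhood of $U$. The capped *rank* and *coverage* are

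$$f_v(U)=\min\{R_v,\nu_v(U)\},\qquad c_v(U)=\min\{R_v,|N_v(U)|\}.$$

For distinct $u,w$, define

$$J^v_{uw}=f_v(T_v\setminus\{u\})+f_v(T_v\setminus\{w\})-f_v(T_v)-f_v(T_v\setminus\{u,w\}),\qquad K_S[u,w]=\sum_{v\in S\setminus\{u,w\}}\frac{J^v_{uw}}{D_v}. \tag{2}$$

Diagonal entries are zero. The coverage response $K^C_S$ is given by the same formulas with $c_v$ in place of $f_v$. The *profile* of $v$ is

$$p_v=\left[\frac{f_v(T_v)}{D_v},\ \frac{c_v(T_v)-f_v(T_v)}{D_v},\ \frac1{|S|-1}\sum_{q\in T_v}\frac{f_q(T_q)-f_q(T_q\setminus\{v\})}{D_q}\right]. \tag{3}$$

### 3.4 Readouts

The score is a sum $s_{\rm base}+s_C+s_P+s_D$ of base, coverage, profile, and degree branches. Each branch vanishes when its output layer is zero. For fixed parameters at inference, the node embeddings $z_u$ and the first three branches are functions of $S$ and

$$\mathcal I(H,S)=\big(X,\ P_{\rm local},\ P_0,\ K^C_S,\ (p_v)_{v\in S}\big).$$

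We need no further property of them.

For the degree branch, let $d^S_u=\sum_wK_S[u,w]$ and $x^S_u=d^S_u/\max_wd^S_w$, with $x^S=0$ when $d^S=0$. Then

$$y_u=\operatorname{ReLU}\!\left(W_D\Big[x^S_uz_u,\ \tfrac{d^S_u}{1+d^S_u},\ (x^S_u)^2,\ (x^S_u)^3\Big]\right),\qquad s_D=w_D^\top\Big[\operatorname*{mean}_{u\in S}y_u,\ \max_{u\in S}y_u\Big]. \tag{4}$$

## 4 STRUCTURAL PROPERTIES

The first result contains Theorem 5 of Anonymous (2026). Appendix A gives the proofs.

**Theorem 1 (Separation by the degree branch).** *Let $G$ be any simple hypergraph that contains all 36 pairs from $\{1,\dots,9\}$ as hyperedges. There are simple hypergraphs $H_A$ and $H_B$, each obtained from $G$ by adding two nodes $r,t$ and eight hyperedges, such that $S=\{r,1,\dots,6\}$ is unobserved in both and the following hold.*

1. *The inputs $X$, $P_{\rm local}$, $P_0$, $K^C_S$, and all profiles $p_v$ agree. Every model without the degree branch therefore gives the two inputs equal scores, for every choice of parameters.*
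2. *The response matrix is $K_S=0$ in $H_A$ and $K_S=M_0/6$ in $H_B$. Here $M_0$ is the adjacency matrix of the triangles on $\{1,2,3\}$ and $\{4,5,6\}$, with $r$ isolated.*
3. *The degree branch can give the scores $0$ and $3/14$. Adding it strictly enlarges the function class.*

*In particular, there is such a pair with 28 nodes and 171 hyperedges, and one with 11 nodes and 44 hyperedges.*

The background $G$ is arbitrary because the proof never evaluates its levels. It needs only that the peers $1,\dots,6$ have level at least eight and that $r,t$ have level six.

The same relabeling argument gives the other separation result of Anonymous (2026), their Theorem 1. There the exchanged nodes have equal count levels but different unit-capacity levels.

**Theorem 2 (Separation from pairwise statistics).** *There are two simple 3-uniform hypergraphs on a common set of 12 nodes for which $MM^\top$, $C$, and $P_{\rm local}$ agree, while a designated node has unit-capacity level 6 in one and 8 in the other.*

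## 5 CONCLUSION

Exchanging two nodes preserves every recursive level on which they agree. This reduces the expressivity theorem for CapacityDegree to one assignment of representatives and a comparison of two families of four triples. The proof retains every constant of the original statement and applies in any background containing a nine-node clique.

## A PROOFS AND CONSTRUCTIONS

A string such as $rt123$ stands for the set $\{r,t,1,2,3\}$. Let $\tau$ exchange $r$ and $t$ and fix all other nodes. Applying $\tau$ to a hypergraph exchanges the $r$ and $t$ entries of $d$ and of each $R^{(b)}$, because their definitions do not refer to node names. It likewise exchanges the corresponding rows and columns of $MM^\top$ and $MD_E^{-1}M^\top$.

### A.1 Proof of Theorem 1

Form $H_A$ by adding to $G$ the hyperedges

$$rt7,\quad rt8,\quad rt123,\quad rt456,\qquad r124,\quad r356,\qquad t123,\quad t456, \tag{5}$$

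and put $H_B=\tau(H_A)$. Both are simple. Every hyperedge containing $r$ has at most five members, so $S$ is unobserved. Call $1,\dots,6$ the *peers*.

**Levels.** The six hyperedges at $r$, read in the order of (5), have the distinct representatives $7,8,1,5,2,6$. So do the six at $t$. Each of $1,\dots,9$ has eight clique edges, represented by their other endpoints. Hence the vector $x$ equal to 8 on $1,\dots,9$, to 6 on $r,t$, and to 0 elsewhere satisfies $x\le F_b(x)$ for every $b$. Since $d_r=d_t=6$, Eq. (1) gives

$$R^{(b)}_r=R^{(b)}_t=6,\qquad R^{(b)}_u\ge8\quad\text{for every peer }u. \tag{6}$$

Thus $\tau$ changes none of $d$, $C$, $R^{(1)}$, $R^{(2)}$. These vectors, and therefore $X$, agree in $H_A$ and $H_B$.

**Pair statistics.** The $(u,v)$ entry of the symmetric matrix $MD_E^{-1}M^\top$ is $\sum_{e\ni u,v}1/|e|$. Apart from the hyperedges they share, $r$ and $t$ each lie in two hyperedges of size four, whose other members partition the peers. So $r$ and $t$ have equal diagonal entries, and equal entries against every other node. The matrix is unchanged by $\tau$, and hence $P_{\rm local}$ and $P_0$ agree.

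**Queries at the peers.** Let $v$ be a peer. By (6), $r$ is ineligible at $v$ in both hypergraphs. Since $\tau$ fixes every peer, the map $e\mapsto\tau(e)$ identifies the two queries, so $f_v$ and $c_v$ agree. Each eligible peer $u$ can be matched to its own hyperedge $\{u,v\}$, and the cap is at least eight. Thus $f_v(U)$ is the number of eligible members of $U$. This function is additive, so $J^v=0$.

**The query at $r$.** By (6), all peers are eligible and the cap is six. Exactly four hyperedges at $r$ contain peers, and their peer sets are

$$H_A:\ \ 123,\ 456,\ 124,\ 356;\qquad\qquad H_B:\ \ 123,\ 456,\ 123,\ 456.$$

Deleting at most two peers empties no triple, so coverage stays at four in both hypergraphs.

In $H_A$, any $j\ge1$ of the triples contain at least $j+2$ peers: two distinct triples contain at least four, and any three include a complementary pair. Hall's condition therefore survives the deletion of at most two peers. The rank stays at four, and $J^r=0$.

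In $H_B$,

$$f_r(U)=\min\{2,|U\cap123|\}+\min\{2,|U\cap456|\}.$$

After at most two deletions this is again four, except that it is three when two peers are deleted from the same triple. So $J^r_{uw}=1$ for those pairs and $J^r_{uw}=0$ otherwise.

**Network outputs.** At every root in $S$, the two hypergraphs have equal ranks after at most one deletion and equal coverage after at most two. By (2) and (3), all profiles and $K_S^C$ agree. Hence $\mathcal I(H_A,S)=\mathcal I(H_B,S)$, which proves part 1. Only $r$ contributes to $K_S$, and $D_r=6$, which proves part 2.

In (4), choose $W_D$ and $w_D$ so that $s_D$ is the mean of $d^S_u/(1+d^S_u)$ over $S$. This is $0$ in $H_A$. In $H_B$, the six peers have $d^S_u=1/3$ and $d^S_r=0$, so it is $\frac67\cdot\frac14=\frac3{14}$. Setting the other output layers to zero gives a full model that separates the two inputs, which by part 1 no model without the degree branch can do. Conversely, every model without that branch is a full model with $w_D=0$. This proves part 3.

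**Sizes.** Taking $G=K_9$ gives 11 nodes and $36+8=44$ hyperedges. Taking any graph with 26 nodes and 163 edges that contains $K_9$ gives 28 nodes and 171 hyperedges. Such a graph exists because $36\le163\le\binom{26}{2}$. □

### A.2 Proof of Theorem 2

We use the two lists of pairs from Anonymous (2026, Appendix A.3):

$$L_A=(12,23,34,14,13,24,56,78),\qquad L_B=(12,23,34,14,15,26,37,48).$$

Let $H_A$ consist of all triples from $\{1,\dots,10\}$, the triples $\{r\}\cup\ell$ for $\ell\in L_A$, and the triples $\{t\}\cup\ell$ for $\ell\in L_B$. Put $H_B=\tau(H_A)$. Both lists have eight pairs, and each node occurs equally often in the two lists. So $\tau$ preserves $d$ and $MM^\top$, and by uniformity it preserves $P_{\rm local}$.

For $v\in\{1,\dots,10\}$, order the other nine numbered nodes cyclically as $u_1,\dots,u_9$, and represent $\{v,u_i,u_{i+1}\}$ by $u_i$. By (1), all numbered nodes have level at least nine for every $b$. Since $d_r=d_t=8$, they meet every threshold at $r$ and $t$. Thus $C_r=C_t=8$, and $\tau$ preserves $C$.

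For the same reason, $R_r$ and $R_t$ are the largest numbers of pairs in $L_A$ and $L_B$, respectively, that admit distinct representatives. The pairs of $L_B$ are represented in order by $1,\dots,8$. In $L_A$, the first six pairs lie within $\{1,2,3,4\}$ and admit exactly four representatives, and the last two pairs add one each. So $R_r=6$ and $R_t=8$ in $H_A$. Applying $\tau$ gives $R_r=8$ in $H_B$. □
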